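# Tight bounds for sided, symmetrized and mixed α-seeding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nielsen, Nock and Amari extended $k$-means++ seeding to mixed α-divergences between histograms. Their guarantee covers $|\alpha|<1$, grows polynomially with the ratio $R$ between the largest and smallest bin values, and diverges as the mixing parameter λ approaches 0 or 1. We determine the worst-case expected approximation ratio of the same algorithm up to constant factors. The results cover every real α, every λ, and the sided, symmetrized and mixed objectives. For $|\alpha|\le1$, our upper and lower bounds match up to absolute constants, simultaneously in $k,\alpha,\lambda$ and $R$. With $t=\min\{2/(1-|\alpha|),\,2+\ln R\}$, the ratio has order $t\ln k$ on one side, $(t^2/\ln t)\ln k$ on the other side, and $(t/\ln t)^2\ln k$ for $\lambda=\frac12$. For $|\alpha|>1$, it has order $R^\theta\ln k$, and we find the exponent θ in every case.

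**Keywords:** α-divergence, Kullback-Leibler divergence, Jeffreys divergence, histogram clustering, $k$-means seeding, lower bounds.

## 1. Introduction: Setting and background

### 1.1. Clustering histograms

Texts and images are often summarized by histograms and then grouped by a $k$-means procedure based on an information divergence. The outcome depends on the initial centers. The $k$-means++ rule [2] draws these centers from the data, favoring points that are far from the centers already drawn. It was extended to mixed Bregman divergences in [3], and to mixed α-divergences by Nielsen, Nock and Amari [1]. The rule computes no centroids, so it also applies to symmetrized divergences whose centroids have no closed form. We ask how its quality depends on the divergence.

### 1.2. Sided, symmetrized and mixed costs

The α-divergence between positive histograms $p$ and $q$ is

$$D_\alpha(p:q)\doteq\frac4{1-\alpha^2}\sum_i\Big(\frac{1-\alpha}2p^i+\frac{1+\alpha}2q^i-(p^i)^{\frac{1-\alpha}2}(q^i)^{\frac{1+\alpha}2}\Big).$$

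Its limits at $\alpha=-1$ and $\alpha=1$ are the extended Kullback-Leibler divergences $\mathrm{KL}(p:q)$ and $\mathrm{KL}(q:p)$. The values $\alpha=\pm3$ give the two $\chi^2$ divergences. For $\lambda\in[0,1]$, set

$$M_{\lambda,\alpha}(l:x:r)\doteq\lambda D_\alpha(l:x)+(1-\lambda)D_\alpha(x:r),\qquad d(x,c)\doteq M_{\lambda,\alpha}(c:x:c).$$

Let $\mathcal H$ be a finite set of more than $k$ histograms, with weights $w_x>0$. The optimal *mixed* cost is

$$C^{\rm M}_{\rm opt}\doteq\min_{(l_j,r_j)_{j\le k}}\ \sum_{x\in\mathcal H}w_x\min_jM_{\lambda,\alpha}(l_j:x:r_j).$$

Imposing $l_j=r_j$ gives the optimal *skew Jeffreys*, or symmetrized, cost $C^{\rm J}_{\rm opt}$. For $\lambda\in\{0,1\}$, both reduce to the *sided* costs.

The two signs of α can be treated together. Put

$$F(x,y)\doteq D_{-|\alpha|}(x:y),\qquad \eta\doteq\begin{cases}\lambda&\text{if }\alpha\le0,\\1-\lambda&\text{if }\alpha>0.\end{cases}$$

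Since $D_\alpha(p:q)=D_{-\alpha}(q:p)$, we have

$$d(x,c)=(1-\eta)F(x,c)+\eta F(c,x).$$

After renaming the two centers of a cluster $m$ and $g$, the mixed divergence reads $(1-\eta)F(x,m)+\eta F(g,x)$. We call $\eta=0$ the *forward* side and $\eta=1$ the *reverse* side.

### 1.3. α-divergences and the Hellinger distance

The *range* of $\mathcal H$ is its largest bin value divided by its smallest. If the range is at most $R$, homogeneity lets us assume that all bins lie in $[1,R]$. For $R=\infty$, this means $[1,\infty)$. Optimal centers may be taken in the same interval, because moving a coordinate toward the interval cannot increase its divergence to or from the data.

We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when this holds in both directions. **For $|\alpha|\le1$, all implied constants are absolute.** For $|\alpha|>1$, they depend only on α and λ.

Let $H(x,y)\doteq(\sqrt x-\sqrt y)^2$, summed over bins for histograms, and let $\ln_+\doteq\max\{0,\ln\}$. Define:

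- for $|\alpha|\le1$: $\quad t\doteq\min\Big\{\dfrac2{1-|\alpha|},\,2+\ln R\Big\},\quad\psi(v)\doteq1+\min\{t,\ln_+v\},\quad T\doteq t$;
- for $|\alpha|>1$: $\quad s\doteq\dfrac{|\alpha|-1}2,\quad\psi(v)\doteq\max\{1,v\}^s,\quad T\doteq R^s$.

We allow $R=\infty$ only when $|\alpha|<1$.

**Lemma 1** *For all scalars $x,y,c,z\in[1,R]$,*

$$F(x,y)\asymp H(x,y)\,\psi(x/y),\tag{1}$$

$$F(c,z)\lesssim F(x,z)+T\,H(x,c).\tag{2}$$

*In particular, $H\lesssim d\lesssim TH$.*

Comparisons such as (1) are classical; see [7]. Chaudhuri and McGregor [6] used the Hellinger distance to approximate KL clustering.

### 1.4. Paper overview

Section 2 recalls the seeding and states the two theorems. Section 3 proves their lower bounds, and Section 4 concludes. Appendix A proves the upper bounds, and Appendix B proves Lemma 1.

## 2. The worst-case ratio of α-seeding

**Algorithm 1: Mixed α-seeding, MAS [1]**

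1. Draw the first seed from $\mathcal H$ with probability proportional to $w_x$.
2. While the set $Z$ of seeds has fewer than $k$ elements, add a histogram $x$ drawn with probability proportional to $w_x\min_{z\in Z}d(x,z)$.
3. Return the pairs $(z,z)$, $z\in Z$. Their cost is $C\doteq\sum_xw_x\min_{z\in Z}d(x,z)$.

Weights act as multiplicities, as in the analysis in [1], so the first draw is uniform on the corresponding multiset. Define

$$\rho^{\rm M}\doteq\sup_{\mathcal H}\frac{\mathbb E\,C}{C^{\rm M}_{\rm opt}},\qquad\rho^{\rm J}\doteq\sup_{\mathcal H}\frac{\mathbb E\,C}{C^{\rm J}_{\rm opt}},$$

where $\mathcal H$ has range at most $R$ and any number of bins.

For $|\alpha|<1$, Theorem 1 of [1] bounds these ratios by

$$8(2+\ln k)\times\begin{cases}\max\big\{\frac\lambda{1-\lambda},\frac{1-\lambda}\lambda\big\}\,R^{2|\alpha|}&\text{if }0<\lambda<1,\\[3pt]\big(\frac{1+|\alpha|}{1-|\alpha|}\big)^{8\alpha^2/(1-|\alpha|)^2}R^{4|\alpha|}&\text{otherwise.}\end{cases}\tag{3}$$

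Other general analyses assume similarity to a squared Euclidean distance [4], or a relaxed triangle inequality and approximate symmetry [5]. The argument of [4] pays the square of the distortion. Combined with $H\lesssim d\lesssim TH$, it already gives $O(T^2\ln k)$, which is a stronger benchmark than (3).

At $\alpha=0$, the problem is Euclidean in the coordinates $\sqrt{x^i}$. There the bound of [2] was sharpened in [8,9], and Reddy [10] recently found the exact ratio. Our concern is the dependence on α, λ and $R$, for which we know of no earlier matching bounds.

**Theorem 1** *Let $|\alpha|\le1$, $\lambda\in[0,1]$, $k\ge2$ and $R\ge2$. Put*

$$\Lambda\doteq\frac{\eta^2t^2}{(1+\eta\ln t)\,(1+(1-\eta)\ln t)},$$

$$\Gamma^{\rm M}\doteq t\min\Big\{1+\eta t,\frac1\eta\Big\}+\Lambda,\qquad\Gamma^{\rm J}\doteq t+\Lambda,$$

*with $1/0=\infty$. Then, up to absolute constants,*

$$\rho^{\rm M}\asymp\Gamma^{\rm M}\ln k\qquad\text{and}\qquad\rho^{\rm J}\asymp\Gamma^{\rm J}\ln k.$$

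**Table 1.** Orders of the ratios in Theorem 1, divided by $\ln k$.

| η | $0$ | $t^{-1/2}$ | $t^{-1/3}$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| Mixed | $t$ | $t^{3/2}$ | $t^{4/3}$ | $t^2/\ln^2t$ | $t^2/\ln t$ |
| Skew Jeffreys | $t$ | $t$ | $t^{4/3}/\ln t$ | $t^2/\ln^2t$ | $t^2/\ln t$ |

**Theorem 2** *Fix $|\alpha|>1$ and $\lambda\in[0,1]$, and let $s=(|\alpha|-1)/2$. For $k\ge2$ and $2\le R<\infty$, the worst-case ratio is $\asymp R^\theta\ln k$, where*

$$\theta=\begin{cases}s&\text{if }\eta=0,\\[3pt]\dfrac{2s(1+s)}{1+2s}&\text{if }\eta=1,\\[8pt]s+\dfrac s{1+3s+s^2}&\text{if }0<\eta<1,\text{ for the mixed cost},\\[8pt]\dfrac{2s(1+s)}{1+3s}&\text{if }0<\eta<1,\text{ for the skew Jeffreys cost.}\end{cases}$$

**Remark 1** We always have $\Gamma^{\rm J}\le\Gamma^{\rm M}\lesssim t^2/\ln t$ and $\theta<2s$. Both theorems therefore improve on the benchmark $T^2\ln k$ by a factor that is unbounded as $T$ grows. For $|\alpha|<1$, the ratio is bounded independently of the data and of λ. Moreover $t^2\lesssim R^{2|\alpha|}$, since $t\le4$ when $|\alpha|\le\frac12$ and $t\le2+\ln R$ always. Hence Theorem 1 is never weaker than (3) by more than an absolute constant.

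**Remark 2** The KL, Jeffreys and $\chi^2$ divergences lie outside the scope of (3). For KL and Jeffreys, take $t=2+\ln R$ in Table 1. For $\chi^2$, the four exponents of Theorem 2 are $1,\frac43,\frac65,1$.

**Remark 3** Sampling with the target divergence can be the wrong choice. Suppose that we draw the seeds with $\alpha=0$ and evaluate them with $d$. Since $H\lesssim F\lesssim TH$, the optimal Hellinger cost is $\lesssim C^{\rm M}_{\rm opt}$ (keep the better of the two centers of each cluster), and the resulting ratio is $O(T\ln k)$. By Theorem 1, this worst-case guarantee beats that of MAS by a factor of order at least $t/\ln t$ on the reverse side, and $t/\ln^2t$ for $\lambda=\frac12$.

## 3. Sided, symmetrized and mixed hard instances

### 3.1. From three histograms to k clusters

The instances contain a heavy histogram $z$, an ordinary histogram $x$, and a light histogram $c$. Once $z$ is a seed, the sampling is drawn to $c$, which is a poor center for $x$. Distant singletons then supply the factor $\ln k$. The Euclidean "hub" instance of [10], which extends an example of [8], has the same layout. The dependence on α, λ and $R$ comes from the choice of the three histograms.

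**Lemma 2** *Let $R\ge2$, let $x,c,z$ have bins in $[1,R]$, and let $p,U,V>0$. Suppose that*

$$d(x,z)\ge U,\qquad d(x,c)\ge U,\qquad p\,d(c,z)\gtrsim d(x,z).$$

*Suppose also that the cluster $\{x,c\}$, with weights $1$ and $p$, has cost at most $V$ for the objective considered. Then the worst-case ratio for this objective is $\gtrsim(U/V)\ln k$ for every $k\ge2$.*

**Proof** Put $q\doteq p\,d(c,z)/(p\,d(c,z)+d(x,z))$, so that $q\gtrsim1$. In the instances below, $z$ carries half of the total weight. We condition on its being the first seed, which loses a factor 2. For $k=2$, take $\mathcal H=\{x,c,z\}$. The optimum is at most $V$, and with probability $q$ the second seed is $c$, leaving cost at least $U$.

For $k\ge3$, put $n=k-2$, $\sigma=\sum_{j\le n}1/j$ and $\beta=2/(q\sigma)$. Append $n$ blocks of $N$ bins, on which $x,c,z$ equal 1. Add histograms $y_1,\dots,y_n$, where $y_j$ equals 2 on block $j$ and agrees with $x$ elsewhere.

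Let $\kappa_-\le\kappa_+$ be the two numbers $F(1,2)$ and $F(2,1)$; both are $\asymp1$. For large $N$, each value of $d$ between $y_j$ and another histogram, in either order, lies in $[\kappa_-N,3\kappa_+N]$ and exceeds all values of $d$ among $x,c,z$. Give $y_j$ the weight $U/(3\kappa_+N\beta)$. Until it is drawn, its weighted cost is at most $U/\beta$ and is $\gtrsim U/\beta$. Until $x$ is drawn, its cost is at least $U$.

There are $k+1$ histograms, so exactly one is never drawn, and the optimum is at most $V$. The seeds $y_j$ do not affect the costs of $x$ and $c$. Thus $c$ is the first of these two to be drawn with probability $q$.

When $j$ singletons remain, a draw that falls among them and $x$ avoids $x$ with conditional probability at most $j/(j+\beta)$. Hence

$$\Pr[x\text{ is never drawn}]\le\prod_{j=1}^n\frac1{1+\beta/j}\le\frac1{1+\beta\sigma}\le\frac q2.$$

With probability at least $q/2$, both $c$ and $x$ are therefore drawn. A singleton is then left out, at cost $\gtrsim U/\beta\gtrsim U\ln k$. □

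The choice $x=(1,1)$, $c=(2,1)$, $z=(1,2)$, $p=1$ gives $U\asymp V\asymp1$. This proves the lower bound of Theorem 1 for bounded $t$, and that of Theorem 2 for bounded $R$.

### 3.2. The lower bound of Theorem 1

We may assume that $t$ is large enough for $\ln t\ge2$ and $t^3e^{t/2}\le e^{t-2}\le R$. Put

$$X\doteq e^{t/2},\qquad B\doteq\frac{1+\eta t}{1+\eta\ln t},\qquad p\doteq\frac1B.\tag{4}$$

All estimates of divergences below follow from (1).

*The term Λ.* Let $Y=t^2X$, and take

$$x=(X,1),\qquad c=(1,Y),\qquad z=(t^3X,1).$$

Then

$$d(x,z)\asymp t^3X(1+\eta\ln t),\qquad d(c,z)\gtrsim t^3X(1+\eta t),\qquad d(x,c)\gtrsim Y(1+\eta t).$$

Lemma 2 applies with $U\asymp Y(1+\eta t)$. With the single center $(X,X)$, the histogram $x$ costs $\lesssim tX\lesssim pY$, and $c$ has weighted cost $\lesssim pY(1+(1-\eta)\ln t)$. For both objectives, we obtain

$$\frac UV\gtrsim\frac{B(1+\eta t)}{1+(1-\eta)\ln t}\ge\Lambda.$$

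*The first terms.* If $\eta>1/\ln t$, the first terms of $\Gamma^{\rm M}$ and $\Gamma^{\rm J}$ are at most $t\ln t\lesssim\Lambda$, and we are done. Otherwise $\eta\le\frac12$ and $B\asymp1+\eta t$. Keep only the first bin: $x=X$, $c=1$, $z=t^3X$. Lemma 2 applies with $U\asymp tX$.

- The single center $X$ gives $V\lesssim pX(1+\eta t)\lesssim X$, so $U/V\gtrsim t$.
- The pair $m=X$, $g=1$ gives $V\lesssim(p+\eta)X$, so $U/V\gtrsim t\min\{1+\eta t,1/\eta\}$. □

### 3.3. The lower bound of Theorem 2

We may assume that $R$ is large. For $\eta=0$, take $x=(R,R)$, $c=(1,R)$, $z=(R,1)$ and $p=1$. Then $U\asymp R^{1+s}$, and the center $x$ gives $V\lesssim R$.

For $\eta>0$, define $K$ as in Table 2, and put

$$B\doteq K^s,\qquad J\doteq B^{1/(1+s)},\qquad\Gamma\doteq(R/K)^{1+s}.\tag{5}$$

Direct substitution gives $\Gamma=R^\theta$ and the last column of the table.

**Table 2.** Parameters for Theorem 2.

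| Case | $K$ | Γ |
|---|---|---|
| $\eta=1$ | $R^{1/(1+2s)}$ | $R^sB$ |
| $0<\eta<1$, mixed | $R^{(1+s)/(1+3s+s^2)}$ | $R^sJ$ |
| $0<\eta<1$, skew Jeffreys | $R^{(1+s)/(1+3s)}$ | $B^2$ |

Use $\lceil B\rceil$ bins with $(x,c,z)=(K,1,R)$, and one last bin with $(x,c,z)=(1,R,1)$. Let $p=1/B$. Then

$$d(x,z)\asymp R^{1+s},\qquad d(c,z)\gtrsim BR^{1+s},\qquad d(x,c)\gtrsim R^{1+s}.$$

Lemma 2 applies with $U\asymp R^{1+s}$, and it remains to show that $V\lesssim K^{1+s}$.

On the first $\lceil B\rceil$ bins, the centers $m=g=K$ cost $\lceil B\rceil\,p\,d(1,K)\lesssim K^{1+s}$. On the last bin:

- for $\eta=1$, the center $g=1$ costs $\lesssim R/B=K^{1+s}$;
- in the mixed case, $g=1$ and $m=R/J$ cost $\lesssim pR+R/J+pRJ^s\lesssim R/J=K^{1+s}$;
- in the skew Jeffreys case, $m=g=K$ costs $\lesssim K^{1+s}+pR^{1+s}K^{-s}=2K^{1+s}$. □

**Remark 4** For $R\ge4$, both theorems also hold for frequency histograms with centers in the simplex. The upper bounds persist, because restricting the centers can only raise the optimum. For the lower bounds, build the instance for range $R/2$, and let $R'$ be its largest bin. Pair each bin value $v$, in the data and in the centers, with a new bin of value $2R'-v$. All total masses become equal and can be normalized. The new values lie within a factor 2 of each other, and $H(2R'-v,2R'-v')\le H(v,v')$. By (1), every divergence changes by a bounded factor, which affects only the constants in Lemma 2.

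## 4. Conclusion

We have found the order of the worst-case ratio of α-seeding across the whole α-family. For large $T$, the ratio depends strongly on the side of the divergence. It can also depend on whether a cluster has one center or two, and it need not be monotone in λ. We have not determined the leading constants, which are known for $\alpha=0$ [10]. Our lower bounds allow any number of bins, so the ratio in fixed dimension also remains open.

## Appendix A. Proof of the upper bounds

We repeatedly use the scalar inequalities

$$H(x,y)\le2H(x,v)+2H(v,y),\qquad H(x,y)\le\max\{x,y\},\qquad H(x,y)\ge x/4\ \text{ if }x\ge4y.$$

### A.1. Reduction to one bin

The first lemma is the argument of [2], in the potential form due to Dasgupta [11]. We include the proof to show that it needs neither symmetry nor a triangle inequality.

**Lemma 3** *Let $\mathcal A_1,\dots,\mathcal A_k$ be a partition of $\mathcal H$. Suppose that, given any previous seeds and given that the next seed falls in $\mathcal A_j$, the expected cost of $\mathcal A_j$ after this draw is at most $b_j$. Then $\mathbb E\,C\le(2+\ln k)\sum_jb_j$.*

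**Proof** After $i$ draws, let $u_i\ge k-i$ be the number of clusters without a seed. Let $Y_i$ be their total cost, and $X_i$ the cost of the other clusters. Costs never increase, so $\mathbb EX_i\le b\doteq\sum_jb_j$. Set

$$\Psi_i\doteq(u_i-k+i)\,Y_i/u_i,$$

with $\Psi_i=0$ if $u_i=0$. Then $\Psi_1=0$ and $\Psi_k=Y_k$.

Suppose that draw $i+1$ falls in a cluster without a seed. The factor $u_i-k+i$ is unchanged. By Cauchy-Schwarz, the selected cluster has expected current cost at least $Y_i/u_i$. Hence Ψ does not increase in conditional expectation.

The opposite event has probability $X_i/(X_i+Y_i)$ and increases Ψ by at most $Y_i/u_i$. Thus $\mathbb E[\Psi_{i+1}-\Psi_i]\le b/(k-i)$. Summing over $i<k$ and adding $\mathbb EX_k$ proves the lemma. □

Now consider a single bin. Let $x,c$ be independent with the same finitely supported law on $[1,R]$. Let $m,g\in[1,R]$, with $m=g$ for the skew Jeffreys objective, and put

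$$V\doteq(1-\eta)\,\mathbb EF(x,m)+\eta\,\mathbb EF(g,x).$$

Since $\mathbb EH(x,c)\le4\min\{\mathbb EH(x,m),\mathbb EH(x,g)\}$, we have

$$\mathbb EH(x,c)\lesssim V.\tag{6}$$

For $B\ge1$, call a random variable ω a *$B$-tilt* if $0\le\omega\le B$, $\mathbb E\omega\le1$, and $(\omega,c)$ is independent of $x$. For nonnegative functions $f$,

$$\mathbb E[\omega f(x,c)]\le B\,\mathbb Ef(x,c),\qquad\mathbb E[\omega f(x)]\le\mathbb Ef(x).\tag{7}$$

Functions of $x$ alone thus avoid the factor $B$. The next lemma exploits this by truncating the sampling density at level $B$. A related capping of sampling masses is used for metric costs in [9].

**Lemma 4** *Let $B\ge1$ and $\Gamma>0$. Suppose that for every law and all centers as above there is a function $r\ge0$ such that:*

1. *$d(c,z)\lesssim B\,d(x,z)+r(x,c)$ for all $x,c,z\in[1,R]$;*
2. *$\mathbb E[\omega\,r(x,c)]\lesssim B\Gamma V$ for every $B$-tilt ω;*
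3. *$\mathbb E[\omega\,d(x,c)]\lesssim\Gamma V$ for every $B$-tilt ω.*

*Then the worst-case ratio for the corresponding objective is $\lesssim\Gamma\ln k$.*

**Proof** Take an optimal partition, split if necessary into exactly $k$ nonempty clusters. Fix a cluster, normalize its weights, and draw $x,c$ independently from it. A tilt that is a function of the whole histogram $c$ is a tilt for each bin. Summing over bins, conditions 1–3 therefore hold for histograms, with $V$ the normalized cost of the cluster in the optimal solution.

Let $e(c)=\mathbb E_xd(x,c)$. If the very first seed falls in this cluster, the expected cost is $\mathbb Ee(c)\lesssim\Gamma V$, by condition 3 with $\omega=1$.

For a later draw, let $\phi(x)=\min_{z\in Z}d(x,z)$ and $\Phi=\mathbb E\phi(x)$. We may assume $\Phi>0$. Apply condition 1 to the seed nearest to $x$, and average over $x$. For some constant $C_0$,

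$$\phi(c)\le C_0\big(B\Phi+\bar r(c)\big),\qquad\bar r(c)\doteq\mathbb E_xr(x,c).$$

The event $S=\{\phi(c)>B\Phi\}$ has probability at most $1/B$. Hence $\omega_1=\mathbf 1_{S^c}\,\phi(c)/\Phi$ and $\omega_2=B\mathbf 1_S$ are $B$-tilts. Given that the draw falls in the cluster, its expected new cost is at most

$$\mathbb E\Big[\frac{\phi(c)}\Phi\min\{\Phi,e(c)\}\Big]\le\mathbb E\big[(\omega_1+C_0\omega_2)\,e(c)\big]+\frac{C_0}B\,\mathbb E[\omega_2\,\bar r(c)]\lesssim\Gamma V.$$

Lemma 3 completes the proof. □

### A.2. The upper bound of Theorem 1

Take $B$ as in (4). Since $t\ge2$, we have $1\le B\le1+\eta t\lesssim t$ and $\eta B\ln t\lesssim t$. We also have

$$\frac{\eta tB}{1+(1-\eta)\ln t}\le\Gamma^{\rm J},\qquad\eta t^{5/4}(1+\ln t)\lesssim\Gamma^{\rm J}.\tag{8}$$

The first inequality follows by expanding $B$. The second follows from

$$\Gamma^{\rm J}\ge t+\frac{\eta^2t^2}{(1+\ln t)^2}\ge\frac{2\eta t^{3/2}}{1+\ln t}.$$

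We apply Lemma 4 with

$$r(x,c)\doteq(t+\eta t^{5/4})\,H(x,c).$$

Condition 2 follows from (6)–(8) and $\Gamma^{\rm J}\le\Gamma^{\rm M}$.

*Condition 1.* Inequality (2) handles the term $(1-\eta)F(c,z)$. It remains to bound $\eta F(z,c)$.

If $c\ge x/4$ or $c\ge z$, then $\psi(z/c)\lesssim\psi(z/x)$, so $F(z,c)\lesssim F(z,x)+tH(x,c)$. Otherwise $F(z,c)\lesssim tz$ and $H(x,c)\ge x/4$, and there are two cases.

- If $z\le4t^{1/4}x$, then $\eta tz\le16\eta t^{5/4}H(x,c)$.
- If $z>4t^{1/4}x$, then $d(x,z)\gtrsim z(1+\eta\ln t)$, so $\eta tz\lesssim B\,d(x,z)$.

*Condition 3.* Write $L(x,y)=\min\{t,\ln_+(x/y)\}$. By (1), (6) and (7),

$$\mathbb E[\omega\,d(x,c)]\lesssim BV+P+Q,$$

where

$$P\doteq(1-\eta)\,\mathbb E[\omega H(x,c)L(x,c)],\qquad Q\doteq\eta\,\mathbb E[\omega H(x,c)L(c,x)].$$

The first term is $\lesssim tV$.

For $P$, the bound $L\le t$ gives $P\lesssim tBV$. Also, (2) gives $F(x,c)\lesssim F(g,c)+tH(g,x)$, so by (7),

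$$P\lesssim B\,\mathbb EF(g,c)+t\,\mathbb EH(g,x).\tag{9}$$

For $\eta>0$, both expectations are $\lesssim V/\eta$. Together, the two bounds give

$$P\lesssim t\min\{1+\eta t,1/\eta\}\,V.$$

If $m=g$, then $\mathbb EH(g,x)\lesssim V$. For $\eta\ge1/t$, inequality (9) now gives $P\lesssim(B/\eta+t)V\lesssim tV$. For $\eta<1/t$, we have $B\le2$, and again $P\lesssim tV$. Thus $P$ obeys the required bound for each objective.

Finally, we show that $Q\lesssim\Gamma^{\rm J}V$. If $(1-\eta)\ln t\le1$, this follows from $Q\lesssim\eta tBV$ and (8). Suppose that $(1-\eta)\ln t>1$, so that

$$\mathbb EF(x,m)\le\frac V{1-\eta}\le V\ln t.$$

Only pairs with $c>x$ contribute to $Q$, and they satisfy $H(x,c)\le c$. We divide them into three classes.

- If $c\ge4t^{1/4}m$, then $c\lesssim F(c,m)/\ln t$. These pairs contribute $\lesssim\eta tBV/((1-\eta)\ln t)$.
- If $c<4t^{1/4}m$ and $x\ge m/4$, then $L(c,x)\lesssim\ln t$. These pairs contribute $\lesssim\eta B(\ln t)V\lesssim tV$.
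- If $c<4t^{1/4}m$ and $x<m/4$, then $c\le16t^{1/4}H(x,m)$. This bound depends on $x$ alone, so these pairs contribute $\lesssim\eta t^{5/4}(\ln t)V$.

By (8), each contribution is $\lesssim\Gamma^{\rm J}V$. □

### A.3. The upper bound of Theorem 2

For $\eta=0$, apply Lemma 4 with $B=1$, $\Gamma=R^s$ and $r=R^sH$. Its conditions follow from Lemma 1 and (6). For $\eta>0$, use the parameters in (5) and Table 2. Constants may now depend on $s$ and η.

**Reverse and mixed costs.** Here $\Gamma\ge R^s\ge B$. Take

$$r(x,c)\doteq R^sH(x,c)+\Gamma F(g,c)+B\Gamma H(x,g).$$

Condition 2 follows from (6) and (7), because the last term depends on $x$ alone.

For condition 1, inequality (2) again handles $(1-\eta)F(c,z)$. If $x\le16Kc$, then $\psi(z/c)\lesssim\min\{B\psi(z/x),R^s\}$, and so

$$F(z,c)\lesssim BF(z,x)+R^sH(x,c).$$

If $x>16Kc$, we use $F(z,c)\lesssim R^{1+s}c^{-s}$ and $c\ge1$.

- If $g\ge x/4$, then $g>4Kc$, so $\Gamma F(g,c)\gtrsim\Gamma K^{1+s}c^{-s}=R^{1+s}c^{-s}$.
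- If $g<x/4$, then $H(x,g)\ge K$, so $B\Gamma H(x,g)\ge R^{1+s}$.

This proves condition 1.

For $\eta=1$, condition 3 follows from $d\lesssim R^sH$ and $\Gamma=R^sB$. Let $0<\eta<1$. By (2), $F(x,c)\lesssim F(g,c)+R^sH(g,x)$, so $\mathbb E[\omega F(x,c)]\lesssim(B+R^s)V\lesssim\Gamma V$. To bound $\mathbb E[\omega F(c,x)]$, we use three classes of pairs.

- If $c\le16Jx$, then $F(c,x)\lesssim J^sH(x,c)$. The contribution is $\lesssim BJ^sV=J^{1+2s}V\le R^sJV$, since $J=R^{s/(1+3s+s^2)}\le\sqrt R$.
- If $c>16Jx$ and $c\ge4Jm$, then $F(c,x)\lesssim R^sc\lesssim R^sJ^{-s}F(c,m)$. The contribution is $\lesssim R^sBJ^{-s}V=R^sJV$.
- If $16Jx<c<4Jm$, then $x<m/4$ and $F(c,x)\lesssim R^sc\lesssim R^sJH(x,m)$. The contribution is $\lesssim R^sJV$.

Since $\Gamma=R^sJ$, condition 3 holds.

**Skew Jeffreys cost, $0<\eta<1$.** Here $\Gamma=B^2$ and $R^{1+s}=K^{1+3s}$. By (1), $d(x,y)\asymp H(x,y)\max\{x/y,y/x\}^s$. In particular, $d$ is symmetric up to constants, and $d(x,y)\asymp x^{1+s}y^{-s}$ when $x\ge2y$. We claim that, for all $c,z,x,y\in[1,R]$,

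$$d(c,z)\lesssim B\,d(x,z)+B^3d(x,y)+B^2d(c,y).\tag{10}$$

Projecting $x$ and $y$ onto the interval between $c$ and $z$ does not increase the right-hand side. Neither does replacing $R$ by $\max\{c/z,z/c\}$ in the definition of $B$. After rescaling, we may therefore assume $\{c,z\}=\{1,R\}$. For bounded $R$, we have $d\asymp H$, and (10) is immediate. For large $R$, it suffices to find a term on the right that is $\gtrsim K^{1+3s}$.

Suppose that $c=1$ and $z=R$. If $x\le2K$, the first term suffices. If $y\ge K$, the third term suffices. Otherwise $x>2K>2y$, so $d(x,y)\gtrsim K$ and the second term suffices.

Suppose that $c=R$ and $z=1$. Put $K'=K^{(1+2s)/(1+s)}$, so that $K\le K'\le K^2$ and $K'\le R/4$. If $x\ge K'$, the first term suffices. If $y\le2K'$, the third term suffices. Otherwise $y>2K'>2x$, so $d(x,y)\gtrsim K$ and the second term suffices. This proves (10).

Now let $y=m=g$ and $r(x,c)\doteq B^3d(x,y)+B^2d(c,y)$. Condition 1 is (10). By (7), $\mathbb E[\omega r]\le2B^3V$, which is condition 2. Substituting $(x,c,y,y)$ for $(c,z,x,y)$ in (10) gives

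$$d(x,c)\lesssim B\,d(c,y)+B^2d(x,y).$$

By (7), $\mathbb E[\omega\,d(x,c)]\lesssim B^2V$, which is condition 3. □

## Appendix B. Properties of α-divergences

**Proof of Lemma 1** Let $|\alpha|\le1$ and $a=(1-|\alpha|)/2\in[0,\frac12]$. Differentiating in $x$ shows that

$$F(x,y)=\int_y^x\frac{1-(y/v)^a}a\,\mathrm dv,$$

where the integrand is $\ln(v/y)$ when $a=0$.

For $x\le y$, the absolute value of the integrand lies between $1-v/y$ and $2(\sqrt{y/v}-1)$. Integrating gives $H/2\le F\le2H$.

For $x>y$, put $w=\ln(x/y)$. The integrand is concave, increasing, and zero at $y$. Hence

$$F(x,y)\asymp(x-y)\,\frac{1-e^{-aw}}a\asymp(x-y)\min\{w,1/a\}.$$

Also $x-y=H(x,y)\coth(w/4)\asymp H(x,y)(1+1/w)$. As $1/a\ge2$, we get $F\asymp H\cdot(1+\min\{w,1/a\})$. Since $w\le\ln R$, the last minimum equals $\min\{w,t\}$. This proves (1).

For $|\alpha|>1$,

$$F(x,y)=\frac{x^{1+s}y^{-s}-(1+s)x+sy}{s(1+s)}.$$

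The quotient $F(x,y)/(H(x,y)\psi(x/y))$ is a positive continuous function of $x/y\ne1$, with finite positive limits at $0$, $1$ and $\infty$. This again proves (1).

To prove (2), note that in both regimes ψ is nondecreasing, equals 1 on $(0,1]$, satisfies $\psi(4v)\lesssim\psi(v)$, and is $\lesssim T$ on $(0,R]$. If $c\le4x$ or $c\le z$, then $\psi(c/z)\lesssim\psi(x/z)$, so

$$F(c,z)\lesssim\big(H(x,z)+H(x,c)\big)\psi(x/z)\lesssim F(x,z)+TH(x,c).$$

Otherwise $H(c,z)\le c\le4H(x,c)$, and $F(c,z)\lesssim TH(x,c)$. □

## References

1. Nielsen, F.; Nock, R.; Amari, S. Sided, symmetrized and mixed α-clustering. Published as: On clustering histograms with k-means by using mixed α-divergences. *Entropy* **2014**, *16*, 3273–3301.
2. Arthur, D.; Vassilvitskii, S. k-means++: The advantages of careful seeding. Proceedings of SODA, 2007, pp. 1027–1035.
3. Nock, R.; Luosto, P.; Kivinen, J. Mixed Bregman clustering with approximation guarantees. Proceedings of ECML PKDD, 2008, pp. 154–169.
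4. Ackermann, M.R.; Blömer, J. Coresets and approximate clustering for Bregman divergences. Proceedings of SODA, 2009, pp. 1088–1097.
5. Nielsen, F.; Nock, R. Total Jensen divergences: Definition, properties and k-means++ clustering, 2013. arXiv:1309.7109.
6. Chaudhuri, K.; McGregor, A. Finding metric structure in information theoretic clustering. Proceedings of COLT, 2008.
7. Sason, I.; Verdú, S. f-divergence inequalities. *IEEE Transactions on Information Theory* **2016**, *62*, 5973–6006.
8. Makarychev, K.; Reddy, A.; Shan, L. Improved guarantees for k-means++ and k-means++ parallel. Proceedings of NeurIPS, 2020.
9. Kaplan, H.; Naori, D. Tight bounds for k-median++ and improved bounds for k-means++, 2026. arXiv:2611.18544.
10. Reddy, A. The exact approximation ratio of k-means++, 2026. arXiv:2611.14573.
11. Dasgupta, S. Algorithms for k-means clustering. Lecture notes, University of California, San Diego, 2013.
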